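\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Mop}{\mathcal{M}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Qbar}{\overline{\mathcal{Q}}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Overlap Thresholds for Identification under\\
Nonmonotone Missingness at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

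\begin{document}
\maketitle

\begin{abstract}
Inference under nonmonotone missingness at random (MAR) usually assumes that
every unit has a positive chance of being observed completely. When the target
involves only a few modalities, one would rather assume only that those
modalities are observed with probability at least $c$, whatever the data. In
general this probability depends on unobserved values, so its inverse cannot be
used as a weight. This is the obstacle that Xu, Testa, Lei and Roeder meet in
extending their RAY estimator to MAR.

We determine how large $c$ must be, for every pattern set that allows complete
records and records lacking only the target. Close the patterns containing the
target under intersection, and let $K$ be the number of maximal chains in the
resulting lattice. For mechanisms that measure the modalities sequentially,
identification is guaranteed if and only if $c>1-1/K$. The same threshold holds
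for all MAR mechanisms when these patterns are $\beta$-acyclic. When they
contain a cycle, no $c<1$ is enough. Above the threshold we construct observable
weights bounded by $1/\{1-K(1-c)\}$, which is best possible. The construction
also gives a computable RAY estimator under MAR. Finally, we find the exact
worst-case efficiency bound when complete cases have probability at least
$\eps$.
\end{abstract}

\section{Introduction}

In studies with many modalities, complete records are rare, and for some units
they cannot occur at all. A normal screening test, for example, may rule out
further tests. The quantity of interest may nevertheless be recorded for most
units of every kind. It is natural to expect that its distribution can then be
recovered under MAR.

The Restricted ANOVA hierarchY (RAY) estimator of \citet{xu} gives this
expectation a precise form. RAY is assembled from the ratios
$\Ind(R\supseteq s)/\mathbb P(R\supseteq s)$, where $R$ is the set of observed
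modalities. Its authors note that, under missingness completely at random
(MCAR), a target depending on a block $u$ needs only
$\mathbb P(R\supseteq u)>0$. Under MAR they replace the denominator by the
\emph{tail propensity} $\Lambda_s(Z)=\mathbb P(R\supseteq s\mid Z)$. The
resulting direct weights are unbiased, but generally cannot be computed from the
observed data, even if the mechanism is known. We ask whether a lower bound on
the tail propensity can be put to use in some other way. The answer depends on
the size of the bound, and we find the exact threshold.

\paragraph{Full data and target parameter.}
The full data $Z=(Z_1,\dots,Z_p)$ have an unrestricted law $P$ on
$\Zcal=\prod_j\Zcal_j$. We take the $\Zcal_j$ to be countable;
Remark~\ref{rem:ext} covers continuous modalities. The target depends only on
the law of $Z_u=(Z_j:j\in u)$, for a fixed nonempty block $u\subsetneq[p]$. It
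may, for instance, solve $\Exp_P[\psi^F(Z_u,\theta)]=0$.

\paragraph{Missingness mechanisms.}
We observe $(R,Z_R)$. The pattern $R$ lies in a family $\Qcal$ of subsets of
$[p]$ with $[p]\in\Qcal$. Write $\Qcal_u=\{r\in\Qcal:r\supseteq u\}$.

\begin{assumption}[MAR]\label{ass:mar}
$\mathbb P(R=r\mid Z)=\pi_r(Z_r)$, where the functions $\pi_r\ge0$ are known and
$\sum_{r\in\Qcal}\pi_r(z_r)=1$ for every $z\in\Zcal$.
\end{assumption}

We call such a family $\pi$ a \emph{mechanism on $\Qcal$}. Any $\pi_r$,
including $\pi_{[p]}$, may vanish on part or all of the space. The mechanism has
\emph{overlap $c$} if
\[
\Lambda_u(z):=\sum_{r\in\Qcal_u}\pi_r(z_r)\ge c
\qquad\text{for every }z\in\Zcal .
\]
It \emph{identifies the target} if any two laws of $Z$ that give the same law of
$(R,Z_R)$ also give the same law of $Z_u$.

A \emph{sequential rule} examines modalities one at a time. At each step it uses
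independent randomization and the values examined so far to decide whether to
stop and, if not, what to examine next. A mechanism is \emph{sequential} if $R$
can be generated as the set examined by such a rule. These are the randomized
monotone mechanisms of \citet{rg}.

\paragraph{Weights and the efficiency lower bound.}
Let $\Aop_rf=\Exp_P[f\mid Z_r]$ and $\Mop=\sum_r\pi_r(Z_r)\Aop_r$. For a centered,
square-integrable $\psi=\psi(Z_u)$, the efficiency bound for its mean is
\[
V(\psi)=\sup_{f\in L_0^2(P)}\frac{\langle\psi,f\rangle^2}{\langle f,\Mop f\rangle}.
\]
This equals $\langle\psi,\Mop^{-1}\psi\rangle$ when $\Mop$ is invertible
\citep{rrz,tsiatis}. A \emph{weight for $u$} is a bounded function $W(R,Z_R)$
that vanishes unless $R\supseteq u$ and satisfies
\begin{equation}\label{eq:weight}
\sum_{r\in\Qcal_u}\pi_r(z_r)W(r,z_r)=1\qquad\text{for every }z\in\Zcal .
\end{equation}
If a weight exists, the target is identified, since
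$\Exp[W\phi(Z_u)]=\Exp_P[\phi(Z_u)]$ for all bounded $\phi$. Moreover, MAR gives
$\langle\psi,f\rangle=\Exp[W\psi\,\Aop_Rf]$ and
$\Exp[(\Aop_Rf)^2]=\langle f,\Mop f\rangle$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
V(\psi)\le\Exp[W^2\psi^2].
\end{equation}
The direct ratio $\Ind(R\supseteq u)/\Lambda_u(Z)$ would give
$V(\psi)\le\|\psi\|^2/c$ if it were a function of $(R,Z_R)$.

\subsection{Related work}

\paragraph{Positivity under nonmonotone MAR.}
Complete-case positivity is the standard condition, from \citet{rrz} and
\citet{tsiatis} to \citet{sun} and the recent study of marginal target laws by
\citet{mathur}. \citet{naf} discuss overlap for imputation. \citet{berrett}
treats propensities that depend only on always-observed variables, in which case
$\Lambda_u$ is computable. \citet{gvr} show that MAR determines the probability
of each cell that is observed with positive probability. \citet[Example~2]{ma}
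give a MAR model with an unidentified mean, but there the affected coordinates
are never observed on part of the space. We are not aware of an earlier
threshold for the overlap of the target.

\paragraph{Sequential mechanisms and adaptive sampling.}
\citet{rg} showed that some MAR mechanisms are not sequential. Inclusion
probabilities that cannot be computed from the sample are familiar in adaptive
cluster sampling, where \citet{thompson} keeps only a computable part of them.
Our weights use this idea, together with the averaging over orders of
\citet{murthy}.

\paragraph{Combinatorial tools.}
We use the nest-point theorem of \citet{bk}. Eliminating a nest point by
telescoping is a known technique in constraint satisfaction \citep{bcm}. One of
our counterexamples glues consistent marginals into a signed measure, as in
\citet{ab}, by a form of Weisner's identity \citep[Section~3.9]{stanley}.

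\subsection{Contributions}

\paragraph{The critical overlap.}
Theorem~\ref{thm:main} gives the exact overlap needed for identification in
terms of the patterns alone. Along the way, Theorem~\ref{thm:seq} characterizes
the pattern sets on which every MAR mechanism is sequential.

\paragraph{Observable weights.}
We construct weights from the mechanism alone. They reduce to the direct ratios
under MCAR and monotone MAR, and their worst-case size is optimal. They extend
RAY to MAR without the law-dependent projected propensities of \citet{xu}.

\paragraph{The efficiency loss.}
Theorem~\ref{thm:eff} gives the exact worst-case efficiency bound under overlap
$c$ and complete-case positivity $\eps$. Without the latter, a known sequential
design can be exactly as hard as unknown missingness not at random (MNAR).

\subsection{Organization and notation}
Section~\ref{sec:weights} constructs the weights, Section~\ref{sec:threshold}
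gives the threshold, and Section~\ref{sec:eff} treats efficiency. Proofs are in
the Appendix. We write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$. Norms and inner
products are those of $L^2(P)$, and $L^2_0(P)$ is its mean-zero subspace. We set
$0/0=0$, and $\pi_r=0$ for $r\notin\Qcal$.

\section{Estimation with observable weights}\label{sec:weights}

\subsection{A motivating example}\label{sec:example}

Consider an outcome $Y\in\{-1,1\}$ and two binary tests $X_1,X_2$. One test is
chosen by a fair coin. If its result is $1$, we measure $Y$ and stop. Otherwise
we run the other test, and measure $Y$ only if the two results agree. This
design is sequential and has overlap $1/2$.

No weight exists. Let $W_j$ be the weight of a record showing $X_j=1$ and a
given value of $Y$, and nothing else. At $x=(1,0)$ and $x=(0,1)$,
equation~\eqref{eq:weight} forces $W_1=W_2=2$. At $x=(1,1)$ it requires
$W_1+W_2=2$. In fact the mean of $Y$ is not identified. Put
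\[
g(1,0)=g(0,1)=1,\qquad g(1,1)=-1,\qquad g(0,0)=0 .
\]
For $|\tau|<1$, the laws $P_\tau(x,y)=\{1+\tau y\,g(x)\}/8$ all give the same
observed-data law, while $\Exp_\tau[Y]=\tau/4$.

Now suppose that $Y$ is also measured with probability $\gamma>0$ after two
results that disagree. The overlap becomes $c=(1+\gamma)/2$. Giving these
records the weight $1/\gamma=1/(2c-1)$, and all other records containing $Y$ the
weight $1$, solves~\eqref{eq:weight}. We will see that no MAR mechanism with two
auxiliary modalities is worse than this one.

\subsection{The guaranteed tail propensity}

In this subsection $u$ may be any subset of $[p]$. Let $\Qbar_u$ consist of all
intersections of members of $\Qcal_u$. Its largest element is $[p]$, and we
write $r_0\supseteq u$ for its smallest. An element $t$ \emph{covers} $r$ if
$r\subsetneq t$ and no element of $\Qbar_u$ lies strictly between them.

A \emph{path} is a sequence $h=(r_0,\dots,r_k)$ in which each set covers the
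previous one. Its endpoint is $r(h)=r_k$, and its \emph{children} are its
one-step extensions. It is \emph{maximal} if $r(h)=[p]$. Let
\[
K=\text{the number of maximal paths in }\Qbar_u .
\]
Thus $K=1$ exactly when the patterns in $\Qcal_u$ are nested.

A \emph{splitting} of the mechanism is a family of functions
$a_h(z_{r(h)})\ge0$ with $\sum_{h:r(h)=r}a_h=\pi_r$ for every $r\in\Qbar_u$. A
\emph{fixed splitting} puts all of each $\pi_r$ on one path. Given a splitting,
define by backward recursion
\begin{equation}\label{eq:rec}
v_h=a_h+\sum_{h'\text{ child of }h}\underline v_{h'},
\qquad
\underline v_{h'}(z_{r(h)})=\inf_{z_{r(h')\setminus r(h)}}v_{h'}(z_{r(h')}).
\end{equation}
We call $\lam_u=v_{(r_0)}$ the \emph{guaranteed tail propensity}. It is the part
of $\Lambda_u$ that remains when each new block takes its least favorable value,
separately on each path. It depends only on $z_{r_0}$, which is observed
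whenever $Z_u$ is.

Put $\kappa_{(r_0)}=1$, and $\kappa_{h'}=\kappa_h\,\underline v_{h'}/v_{h'}$
when $h'$ is a child of $h$. Define
\begin{equation}\label{eq:W}
W_u(r,z_r)=\frac{\Ind(r\supseteq u)}{\lam_u(z_{r_0})}
\sum_{h:\,r(h)=r}\frac{a_h(z_r)}{\pi_r(z_r)}\,\kappa_h(z_r).
\end{equation}

\begin{proposition}[Validity of the weights]\label{prop:W}
If $\lam_u\ge\gamma>0$, then $W_u$ is a weight for $u$ and $0\le W_u\le1/\gamma$.
For a fixed splitting, $\lam_u\ge\sum_{r\in\Qcal_u}\inf\pi_r$. If in addition the
$\pi_r$ are constant or $\Qcal$ is a chain, then
$W_u=\Ind(R\supseteq u)/\Lambda_u(Z)$ almost surely.
\end{proposition}

\subsection{The RAY estimator under MAR}

Choose a working set $U\supseteq u$ such that every $s\subseteq U$ has a weight
$W_s$. For integrable imputation functions $F_r(Z_r;\theta)$ and tuning
constants $\alpha_r$, set
\[
\psi_\alpha=W_U\,\psi^F(Z_u,\theta)+\sum_{r\subsetneq U}\alpha_r\,\omega_r\,F_r(Z_r;\theta),
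\qquad
\omega_r=\sum_{s:\,r\subseteq s\subseteq U}(-1)^{|s|-|r|}W_s .
\]
This is computable from $(R,Z_R)$, because $\omega_r=0$ unless $R\supseteq r$.
The alternating signs sum to zero, so $\Exp[\omega_r\mid Z]=0$. Hence
$\Exp[\psi_\alpha\mid Z]=\psi^F(Z_u,\theta)$, whatever the imputation functions.

If $\inf\pi_{[p]}>0$, Proposition~\ref{prop:W} allows $U=[p]$ for every
mechanism. With fixed splittings, and $\alpha_r=0$ for $r\notin\Qcal$, we then
recover the RAY estimating function of \citet{xu} under MCAR, and their direct
one under monotone MAR. Without complete-case positivity, the first question is
whether $u$ itself has a weight.

\section{The critical overlap}\label{sec:threshold}

\begin{definition}\label{def:cycle}
A \emph{cycle} in a family of sets consists of $\ell\ge3$ distinct indices
$j_0,\dots,j_{\ell-1}$ and members $e_0,\dots,e_{\ell-1}$ of the family with
\[
e_i\cap\{j_0,\dots,j_{\ell-1}\}=\{j_i,j_{i+1}\},
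\]
where subscripts are taken modulo $\ell$. A family with no cycle is
\emph{$\beta$-acyclic}.
\end{definition}

In the next theorem, ``every mechanism'' includes every choice of the sample
spaces $\Zcal_j$.

\begin{theorem}[Critical overlap]\label{thm:main}
Suppose that $\Qcal$ contains $[p]$ and $[p]\setminus u$, and let $0\le c\le1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every sequential mechanism on $\Qcal$ with overlap $c$ identifies the
target if and only if $c>1-1/K$.
\item If $\Qcal_u$ is $\beta$-acyclic, every mechanism on $\Qcal$ with overlap
$c$ identifies the target if and only if $c>1-1/K$.
\item If $\Qcal_u$ has a cycle, every mechanism on $\Qcal$ with overlap $c$
identifies the target if and only if $c=1$.
\end{enumerate}
\end{theorem}

Table~\ref{tab} gives examples. The outcome means in the motivating example and
the single-cell application of \citet{xu} belong to its first row. The theorem
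follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below, and from the
fact that $Z_u$ is always observed when $c=1$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Auxiliary sets observed with the target & $K$ & Sequential & All MAR\\
\midrule
Nested sets & $1$ & $0$ & $0$\\
Any one of $n$, or all & $n$ & $1-1/n$ & $1-1/n$\\
Consecutive visits out of $n$ & $2^{n-1}$ & $1-2^{1-n}$ & $1-2^{1-n}$\\
Any two of three, or all & $6$ & $5/6$ & $1$\\
All subsets of $n\ge3$ & $n!$ & $1-1/n!$ & $1$\\
\bottomrule
\end{tabular}
\caption{Critical overlap with $n=p-|u|$ auxiliary modalities.}\label{tab}
\end{table}

\subsection{When overlap is enough}

\begin{theorem}[Bounded weights]\label{thm:upper}
Let a mechanism have overlap $c$, with $\gamma:=1-K(1-c)>0$. Suppose that it is
sequential or that $\Qcal_u$ is $\beta$-acyclic. Then it has a splitting with
$\lam_u\ge\gamma$. Consequently $0\le W_u\le1/\gamma$, the target is identified,
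and for every $P$ and $\psi$,
\[
V(\psi)\le\frac{\|\psi\|^2}{1-K(1-c)} .
\]
\end{theorem}

For a sequential mechanism, the splitting records the order of measurement, and
the infima in~\eqref{eq:rec} leave a deficit of at most $1-c$ on each maximal
path. The acyclic case is reduced to this one by an elimination argument. That
argument also locates the gap between MAR and sequential mechanisms found by
\citet{rg}.

\begin{theorem}[When MAR is sequential]\label{thm:seq}
Every mechanism on $\Qcal$ is sequential if and only if $\Qcal$ is
$\beta$-acyclic.
\end{theorem}

\begin{remark}[Unknown mechanisms and continuous data]\label{rem:ext}
Identification does not require $\pi$ to be known. If $\pi$ identifies the
target, then any law $P'$ and mechanism $\pi'$ with the same observed-data law
as $(P,\pi)$ give the same law of $Z_u$. Also, the identification and the bound
on $V(\psi)$ in Theorem~\ref{thm:upper} hold for Borel sets
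$\Zcal_j\subseteq\mathbb R^{d_j}$ if the $\pi_r$ are continuous. See
Appendix~\ref{app:ext}.
\end{remark}

\subsection{When overlap is not enough}

\begin{theorem}[Sharpness]\label{thm:lower}
Suppose that $\Qcal$ contains $[p]$ and $[p]\setminus u$. The following
mechanisms on $\Qcal$ exist, each on a finite sample space.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $c=1-1/K$, a sequential mechanism with overlap $c$ that does not
identify the target.
\item For each $c\in(1-1/K,1]$, a sequential mechanism with overlap $c$ for
which every weight has $\max W\ge1/\{1-K(1-c)\}$.
\item If $\Qcal_u$ has a cycle, for each $c<1$, a mechanism with overlap $c$
that does not identify the target.
\end{enumerate}
\end{theorem}

The indistinguishable laws in (a) and (c) have full support, and one of them
makes all modalities independent. In these examples the projected propensity
$\mathbb P(R\supseteq u\mid Z_u)$ of \citet{xu} is itself unidentified, since
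dividing by it would recover the law of $Z_u$.

\section{Efficiency loss with few complete cases}\label{sec:eff}

Complete-case positivity restores identification. The threshold then separates
two regimes of the efficiency bound.

\begin{corollary}\label{cor:eps}
Fix $\Qcal$, $u$ and $c$ as in Theorem~\ref{thm:main}. Consider the supremum of
$V(\psi)/\|\psi\|^2$ over all laws, all $\psi\ne0$, and all mechanisms on $\Qcal$
with overlap $c$ and $\pi_{[p]}\ge\eps$. As $\eps\to0$, it stays bounded if
overlap $c$ guarantees identification, and is of exact order $1/\eps$ otherwise.
The same holds within the class of sequential mechanisms.
\end{corollary}

When the pattern set may also vary, the supremum has a closed form.

\begin{theorem}[Worst-case efficiency bound]\label{thm:eff}
Let $0<\eps\le c\le1$. Over all $p$, $u$, $\Qcal$, $P$ and $\psi\ne0$, and all
mechanisms with overlap $c$ and $\pi_{[p]}\ge\eps$,
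\begin{equation}\label{eq:B}
\sup\frac{V(\psi)}{\|\psi\|^2}=B(c,\eps):=\frac1c+\Big(\frac1\eps-\frac1c\Big)
\bigg\{\frac{(1-c-\eps)_+}{1+c-\eps}\bigg\}^2 .
\end{equation}
The supremum over sequential mechanisms is the same.
\end{theorem}

For $\eps<c$, the guarantee $1/c$ of the direct ratio can therefore be matched
exactly when $\eps\ge1-c$. For $c=0.8$ and $\eps=0.001$, the direct ratio
guarantees $1.25$, while $B(c,\eps)\approx13.5$. Since this is an information
bound, no method of estimating the projected propensities can remove the
difference in the unrestricted model.

The extremal mechanisms extend the example of Section~\ref{sec:example}. Write
$Y=Z_u$, and let $X\in\{0,1\}^n$ be the other modalities, with $n\ge2$. For
$1\le k\le n$, the \emph{screening design} examines a uniformly chosen $X_i$. If
$X_i=1$, it examines $Y$ and stops. Otherwise it examines all of $X$, and then
examines $Y$ unless $X$ has exactly $k$ zeros. Its overlap is $1-k/n$.

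\begin{proposition}[Equivalence with MNAR]\label{prop:mnar}
Let $c=1-k/n$. Consider estimating a functional of the law of $Y$ from
independent records of either of two kinds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item records from the screening design, with the law of $X$ given $Y$
unrestricted;
\item records that reveal $Y$ with an unknown probability $e(Y)\in[c,1]$, and
reveal nothing otherwise.
\end{enumerate}
For every class of laws of $Y$, every loss and every sample size, the two
problems have the same minimax risk over randomized estimators.
\end{proposition}

Model (ii) is a bounded-selection model of the kind studied by \citet{al}, and a
case of the realisable contamination model of \citet{ma}. The proposition allows
any sample space for $Y$, so lower bounds for that model apply to a known MAR
design.

\section{Discussion}

Under nonmonotone MAR, the probability of observing the target can replace the
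probability of a complete record only above a threshold. Intersections of
patterns, which enter the exactness of RAY under MCAR, determine that threshold
through the number $K$. Cycles determine whether it matters that the mechanism
is sequential.

The results have three limitations. First, they concern the worst case, and a
particular design may identify the target with much less overlap;
Proposition~\ref{prop:W} gives a sufficient check. Second, the counterexamples
use the pattern $[p]\setminus u$ and sample spaces that depend on $\Qcal$ and
$c$. Without that pattern, or for binary data, the threshold may be lower.
Third, the positive results require the mechanism and its overlap to be
specified on the whole product space.

Two questions remain. One is to find the threshold for sample spaces of a given
size. The other is to develop inference when the propensities
in~\eqref{eq:rec} are estimated, since the infima need not be smooth in them.

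\newpage
\begin{center}\Large Supplementary Materials\end{center}
\appendix

\section{Proofs for the weights and sequential mechanisms}

\subsection{Proof of Proposition~\ref{prop:W}}
\begin{proof}
\emph{Step 1: unbiasedness.}
Since $0\le\underline v_h\le v_h$, each $\kappa_h$ lies in $[0,1]$. It depends
only on $z_{r(h)}$. Thus $W_u$ is observable and $0\le W_u\le1/\gamma$. For a
child $h'$ of $h$ we have $\kappa_{h'}v_{h'}=\kappa_h\underline v_{h'}$, also
when $v_{h'}=0$. Multiplying~\eqref{eq:rec} by $\kappa_h$ gives
\[
\kappa_hv_h=\kappa_ha_h+\sum_{h'\text{ child of }h}\kappa_{h'}v_{h'} .
\]
Iterating from the path $(r_0)$ gives $\lam_u=\sum_h\kappa_ha_h$ at every $z$.
This is~\eqref{eq:weight} for $W_u$.

\emph{Step 2: fixed splittings.}
By backward induction, $v_h$ is at least the sum of $\inf a_{h'}$ over $h$ and
all its extensions $h'$. This gives the lower bound on $\lam_u$. If the $\pi_r$
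are constant, so are the $v_h$. If $\Qcal$ is a chain, then
$\Lambda_{r_k}=1-\sum_{r\subsetneq r_k}\pi_r$ depends only on $z_{r_{k-1}}$ for
$k\ge1$, and backward induction gives $v_{(r_0,\dots,r_k)}=\Lambda_{r_k}$. In
both cases $\underline v_h=v_h$ for all $h\ne(r_0)$. Hence $\lam_u=\Lambda_u$,
and $\kappa_h=1$ wherever $a_h>0$.
\end{proof}

\subsection{An elimination lemma}

We use the following theorem of \citet{bk}; see also \citet{bb}. \emph{If a
family of subsets of a nonempty finite set is $\beta$-acyclic, then there is a
point $j$ such that the members containing $j$ are nested.} Such a point is
called a nest point.

\begin{lemma}\label{lem:elim}
Let $u\subseteq D\subseteq[p]$, where $u$ may be empty. Let $(e_l)$ be a finite
$\beta$-acyclic family with $u\subseteq e_l\subseteq D$, repetitions allowed. Let
$f_l(z_{e_l})\ge0$ satisfy $\sum_lf_l\le1$ on $\Zcal$. Then there is a sequential
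rule that begins by examining $Z_u$ and has the following behavior at every $z$.
With probability $f_l(z_{e_l})$ it outputs the label $l$, having examined
exactly $e_l$. With the remaining probability it rejects.
\end{lemma}

\begin{proof}
We use induction on $|D\setminus u|$. If $D=u$, all the $f_l$ are known once
$Z_u$ is examined, and the label can be drawn directly.

\emph{Step 1: remove a nest point.}
Otherwise the family $(e_l\setminus u)$ has a nest point $j\in D\setminus u$.
Number the sets containing $j$ as $e_1\subseteq\dots\subseteq e_k$. Put
\[
S_i=f_1+\dots+f_i,\qquad T_i=\sup_{z_j}S_i,\qquad S_0=T_0=0 .
\]
For $i\le k$, replace $(e_i,f_i)$ by $(e_i\setminus\{j\},\,T_i-T_{i-1})$, and
keep the other pairs. The function $T_i-T_{i-1}$ is nonnegative, and it depends
only on $z_{e_i\setminus\{j\}}$ because the sets are nested. The new functions
sum to $\sup_{z_j}\sum_lf_l\le1$. Deleting a point creates no cycle. By
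induction there is a rule for the new family.

\emph{Step 2: extend the rule.}
Run that rule. If it outputs a label $i\in\{1,\dots,k\}$, enter stage $i$;
otherwise keep its result. In stage $i$, examine the rest of $e_i$, and output
$i$ with probability $f_i/(T_i-S_{i-1})$. If $i$ is not output, pass to stage
$i+1$, or reject if $i=k$. The stated probability depends only on $z_{e_i}$, and
it is at most one because $T_i\ge S_i$.

Stage $i$ is entered with probability $T_i-S_{i-1}$. This holds for $i=1$. If it
holds for $i$, then stage $i+1$ is entered with probability
\[
(T_i-S_{i-1}-f_i)+(T_{i+1}-T_i)=T_{i+1}-S_i .
\]
Hence label $i$ is output with probability $f_i$, and at that time exactly $e_i$
has been examined.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Step 1: a rule that starts from the target.}
There is a sequential rule that first examines $Z_u$, \emph{accepts} with
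examined set $r$ with probability $\pi_r(z_r)$ for each $r\in\Qcal_u$, and
otherwise rejects. In the acyclic case this is Lemma~\ref{lem:elim}. In the
sequential case, examine $Z_u$, imitate the rule that generates $R$, and accept
if and only if $R\supseteq u$. In both cases the rejection probability is
$1-\Lambda_u(z)\le1-c$.

\emph{Step 2: make the rule follow paths.}
For $S\supseteq u$, let $\bar S$ be the smallest element of $\Qbar_u$ containing
$S$. Define a second rule that starts by examining $\bar u=r_0$ and imitates the
first. When the first rule enlarges its set from $S$ to $S'$, the second moves
from $\bar S$ to $\bar S'$ along a fixed sequence of covers. When the first rule
rejects, the second moves to $[p]$ along a fixed sequence of covers and then
rejects. When the first rule accepts, its set $S$ lies in $\Qcal_u$, so
$\bar S=S$, and the second rule accepts with the same set.

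For a path $h=(r_0,\dots,r_k)$, let $\rho_h(z)$ be the probability that the
second rule's sequence of sets begins with $h$. Let $a_h(z)$ be the probability
that it follows $h$ and accepts at $r_k$. Then $a_h$ depends only on $z_{r_k}$,
and $(a_h)$ is a splitting. We have $\rho_{(r_0)}=1$. For $k\ge1$, the move to
$r_k$ is chosen before the new block is examined, so $\rho_h$ depends only on
$z_{r_{k-1}}$.

\emph{Step 3: count the deficits.}
Put $d_h=\rho_h-v_h$. If $h$ is maximal, then $d_h=\rho_h-a_h$ is the
probability of rejecting at the end of $h$, so $d_h\le1-c$. If $h$ is not
maximal, then $\rho_h=a_h+\sum_{h'}\rho_{h'}$, where the sum is over children.
Since $\rho_{h'}$ does not depend on the new block, \eqref{eq:rec} gives
\[
d_h=\sum_{h'}(\rho_{h'}-\underline v_{h'})
=\sum_{h'}\ \sup_{z_{r(h')\setminus r(h)}}d_{h'} .
\]
By backward induction, $d_h$ is at most $1-c$ times the number of maximal paths
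that begin with $h$. Taking $h=(r_0)$ gives $1-\lam_u\le K(1-c)$.
Proposition~\ref{prop:W} now applies. Finally,
$\Exp[W_u^2\mid Z]\le\Exp[W_u\mid Z]/\gamma=1/\gamma$, so~\eqref{eq:cs} gives the
bound on $V(\psi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}}
\begin{proof}
If $\Qcal$ is $\beta$-acyclic, apply Lemma~\ref{lem:elim} with $u=\emptyset$.
The propensities sum to one, so the rule never rejects.

Conversely, take a cycle as in Definition~\ref{def:cycle}. Let its modalities
take values in the integers modulo $\ell+1$, and let the other modalities be
constant. Set
\[
\pi_{e_i}=\Ind(z_{j_{i+1}}=z_{j_i}+1)/(\ell-1).
\]
The $\ell$ equations cannot all hold, so these propensities sum to at most one.
Give the remaining probability to $[p]$.

Suppose that this mechanism is sequential. Let $b_{jj'}(z_j)$ be the probability
that the first two modalities of the cycle to be examined are $j$ and then $j'$.
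These probabilities sum to at most one at every $z$, and
\[
\pi_{e_i}\le b_{j_ij_{i+1}}(z_{j_i})+b_{j_{i+1}j_i}(z_{j_{i+1}}).
\]
Average this over the $\ell+1$ pairs with $z_{j_{i+1}}=z_{j_i}+1$, under which
each coordinate is uniform. Summing over $i$ gives $\ell/(\ell-1)\le1$, a
contradiction.
\end{proof}

\subsection{Proof of Remark~\ref{rem:ext}}\label{app:ext}
\begin{proof}
\emph{Unknown mechanisms.}
This is the uniqueness property of \citet{gvr}; we include the short argument.
Let $O$ be the common observed-data law, and write $P_r$ for the marginal of $P$
on $r$. On the support of $O$, the ratio $L(r,z_r)=P'_r(z_r)/P_r(z_r)$ is
positive and finite. Summing over this support gives
\[
\Exp_O[L]=\sum\pi_rP'_r\le1,\qquad \Exp_O[1/L]=\sum\pi'_rP_r\le1 .
\]
Since $L+1/L\ge2$, it follows that $L=1$. Thus the observed-data law of
$(P',\pi)$ agrees with $O$ on the support of $O$, and hence equals $O$. Now use
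that $\pi$ identifies the target.

\emph{Continuous data.}
Choose Borel maps $q_n:\Zcal\to\Zcal$ that act coordinatewise, have countable
range, and satisfy $q_n(z)\to z$. The restriction of the mechanism to the range
of $q_n$ satisfies the hypotheses of Theorem~\ref{thm:upper}. Composing its
weight with $q_n$ gives an observable $W_n\in[0,1/\gamma]$ that vanishes unless
$R\supseteq u$. By continuity,
\[
|\Exp[W_n\mid Z=z]-1|\le\gamma^{-1}\sum_r|\pi_r(z_r)-\pi_r(q_n(z)_r)|\to0 .
\]
Dominated convergence gives $\Exp[W_n\phi(Z_u)]\to\Exp_P[\phi(Z_u)]$ for bounded
$\phi$, which proves identification. It also gives
$\langle\psi,f\rangle=\lim\Exp[W_n\psi\,\Aop_Rf]$ and
$\limsup\Exp[W_n^2\psi^2]\le\|\psi\|^2/\gamma$. The bound on $V(\psi)$ follows as
in~\eqref{eq:cs}.
\end{proof}

\section{Proofs for the counterexamples}

\subsection{A criterion for non-identification}\label{app:crit}

In this section the modalities in $u$ take values in $\{-1,1\}$, and $Y$ is one
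of them. The vector $X=Z_{[p]\setminus u}$ has finite range. The propensities
depend only on $x$, and only $\Qcal_u$ and $[p]\setminus u$ are used. For
$r\supseteq u$ we abbreviate $x_{r\setminus u}$ to $x_r$.

Let $g$ be a signed measure on the range of $X$, with marginals $g_r$. Suppose
that
\begin{equation}\label{eq:null}
\sum_xg(x)\ne0,\qquad \pi_r(x_r)\,g_r(x_r)=0
\quad\text{for all }r\in\Qcal_u\text{ and all }x_r .
\end{equation}
For small $|\tau|$, the function $P_\tau(z)=\{1+\tau y\,g(x)\}/|\Zcal|$ is a law
with full support. The probability of a record with $r\in\Qcal_u$ does not
depend on $\tau$, by~\eqref{eq:null}. The same is true for $r=[p]\setminus u$,
because the values of $y$ sum to zero. However, $\Exp_\tau[Y]$ is a nonzero
multiple of $\tau$. Thus~\eqref{eq:null} implies that the target is not
identified.

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}
\begin{proof}
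Let $\gamma=1-K(1-c)\in[0,1]$. The modalities in $r_0\setminus u$ are constant.
Each modality outside $r_0$ takes as its values the elements of $\Qbar_u$,
regarded as symbols.

\emph{Step 1: define signed measures.}
Consider any chain $C=(r_0\subsetneq r_1\subsetneq\dots\subsetneq r_k=t)$ in
$\Qbar_u$; its steps need not be covers. Its \emph{code} $x^C$ is the assignment
on $t\setminus u$ that gives the symbol $r_i$ to each
$j\in r_i\setminus r_{i-1}$. The symbols in the code are exactly
$r_1,\dots,r_k$, so distinct chains have distinct codes.

Let $\mu$ be the M\"obius function of $\Qbar_u$, defined by
$\sum_{r:\,a\subseteq r\subseteq t}\mu(r,t)=\Ind(a=t)$. Here and in Step 2, all
sums over sets run over $\Qbar_u$. Define
\[
g_t=\sum_{C\text{ ending at }t}\ \prod_{i=1}^k\{-\mu(r_{i-1},r_i)\}\ \delta_{x^C},
\qquad g=g_{[p]} .
\]
The measure $g_{r_0}$ is a unit mass. Since $\mu=-1$ on covers, $g(x^h)=1$ for
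every maximal path $h$.

\emph{Step 2: the marginal of $g_t$ on $s\subseteq t$ is $g_s$, for
$s,t\in\Qbar_u$.}
We use induction on $|t|$, and may assume $s\subsetneq t$. Let $\delta_t^A$ be
the unit mass that gives the symbol $t$ to every coordinate in $A$. Separating
the last step of each chain gives
\[
g_t=-\sum_{r\subsetneq t}\mu(r,t)\,g_r\otimes\delta_t^{t\setminus r}.
\]
By induction, the marginal of $g_r\otimes\delta_t^{t\setminus r}$ on $s$ is
$g_a\otimes\delta_t^{s\setminus a}$, where $a=r\cap s\in\Qbar_u$. The omitted
index $r=t$ corresponds to $a=s$ and has $\mu(t,t)=1$. Hence the marginal of
$g_t$ on $s$ is
\[
g_s-\sum_{a\subseteq s}\nu(a)\,g_a\otimes\delta_t^{s\setminus a},
\qquad \nu(a)=\sum_{r\subseteq t:\ r\cap s=a}\mu(r,t).
\]
Every $a\subseteq s$ differs from $t$, so
\[
\sum_{a':\,a\subseteq a'\subseteq s}\nu(a')=\sum_{r:\,a\subseteq r\subseteq t}\mu(r,t)=0 .
\]
Downward induction on $a$ gives $\nu=0$, which proves the claim. In particular
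the $g_t$ are the marginals of $g$, and $g$ has total mass one.

\emph{Step 3: define the mechanism.}
Draw a maximal path $(r_0,\dots,r_k)$ uniformly. Examine $r_0\setminus u$, and
then the blocks $r_i\setminus r_{i-1}$ in order. Block $i$ \emph{passes} if all
its entries equal the symbol $r_i$.

At the first block $i$ that fails, take the smallest
$j\in r_i\setminus r_{i-1}$ whose symbol $s=x_j$ differs from $r_i$. If
$s\subsetneq r_i$, let $t=[p]$. If $s\not\subseteq r_i$, choose by a fixed rule
a pattern $t\in\Qcal_u$ with $r_i\subseteq t$ and $s\not\subseteq t$. Such a
pattern exists because $r_i$ is an intersection of members of $\Qcal_u$. In
either case, examine the rest of $t$, including $Z_u$, and stop.

If every block passes, all of $X$ has been examined. Then examine $Z_u$ with
probability $\gamma$, and stop. The target can be missed only if $x$ is the code
of the drawn path, and $x$ is the code of at most one maximal path. Therefore
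$1-\Lambda_u\le(1-\gamma)/K=1-c$.

\emph{Step 4: records produced by a failure have zero signed mass.}
Suppose that a failure at block $i$ produces the pattern $t$ and values $x_t$,
and that $g_t(x_t)\ne0$. Then $x_t$ is the code of a chain $C$ ending at $t$.
This chain contains $r_0$ and every symbol occurring in $x_t$. In particular it
contains $r_{i-1}$ and $s$. Thus $s\subseteq t$, and the choice of $t$ forces
$s\subsetneq r_i$. Also, $x^C_j=s$ implies $j\in s$, whereas $j\notin r_{i-1}$.
Since $s$ and $r_{i-1}$ lie in one chain, we get
$r_{i-1}\subsetneq s\subsetneq r_i$. This is impossible because $r_i$ covers
$r_{i-1}$.

\emph{Step 5: conclude.}
By Step 4, $\pi_tg_t$ vanishes for all $t\in\Qcal_u$, except possibly when
$t=[p]$ and $x=x^h$ for a maximal path $h$. At such a point $g=1$, so no failure
produces a complete record there, and $\pi_{[p]}(x^h)=\gamma/K$. If $\gamma=0$,
then~\eqref{eq:null} holds, which proves (a). If $\gamma>0$, fix $z_u$,
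multiply~\eqref{eq:weight} by $g(x)$, and sum over $x$. This gives
\[
\frac{\gamma}{K}\sum_{h\text{ maximal}}W\big([p],(x^h,z_u)\big)=1 .
\]
One of the $K$ terms in the sum is at least $1/\gamma$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(c)}
\begin{proof}
Take a cycle in $\Qcal_u$ as in Definition~\ref{def:cycle}. Each of its indices
is absent from some $e_i$, so none lies in $u$, and no $e_i$ equals $[p]$. Put
$d=\ell-1$, and choose an integer $n\ge1$ with $1-1/n\ge c$.

\emph{Step 1: construct a nearly periodic sequence.}
Form a list of probability vectors on $\{1,\dots,d\}$. Start with the unit mass
at $d$. Move mass $1/n$ at a time from $d$ to $d-1$ until it has all moved, then
from $d-1$ to $d-2$, and so on, ending with the unit mass at $1$. Concatenate
these vectors into one sequence $b_0,\dots,b_{L-1}$.

Any $d$ consecutive terms form either one whole vector, or the end of one vector
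and the complementary beginning of the next. Their sum is therefore $1$ or
$1+1/n$. Every unit mass occurs in the list, so every residue class modulo $d$
contains an index $l$ with $b_l=1$. Set $w_l=(1-b_l)/(\ell-2)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $0\le w_l\le1/(\ell-2)$;
\item any $d$ consecutive terms of $w$ have a sum in $[1-1/n,1]$;
\item $w$ has a zero in every residue class modulo $d$.
\end{enumerate}

\emph{Step 2: define the mechanism.}
The modalities of the cycle take values in $\{0,\dots,L\}$, and the other
modalities outside $u$ are constant. Call $e_i$ \emph{active} at $x$ if
$(x_{j_i},x_{j_{i+1}})=(l,l+1)$ for some $l$. In that case set $\pi_{e_i}=w_l$,
and otherwise set $\pi_{e_i}=0$.

Let $S=\sum_i\pi_{e_i}$. The values cannot increase all the way around the
cycle, so at most $\ell-1$ patterns are active. If at most $\ell-2$ are active,
then $S\le1$ by (i). If exactly $\ell-1$ are active, then $S$ is a sum of $d$
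consecutive terms of $w$, and $S\le1$ by (ii).

For $0\le k\le L-d$, let $x^k$ give modality $j_i$ the unique element of
$\{k,\dots,k+d\}$ that is congruent to $i$ modulo $\ell$. At $x^k$, the active
patterns are $e_{l\bmod\ell}$, with values $(l,l+1)$, for $k\le l<k+d$. Thus
$S(x^k)\ge1-1/n$. Assign the remaining probability $1-S$ to $[p]\setminus u$ at
the points $x^k$, and to $[p]$ at all other points. Both patterns observe all of
$X$, so this is a mechanism. It has overlap $c$.

\emph{Step 3: find the signed measure.}
Let $g=\sum_k\zeta_k\delta_{x^k}$. Since $\pi_{[p]}(x^k)=0$,
condition~\eqref{eq:null} reads
\[
\sum_k\zeta_k\ne0,\qquad
\sum_{k:\ k\le l<k+d}\zeta_k=0\quad\text{whenever }w_l>0 .
\]
Suppose that there is no solution. Then the all-ones vector lies in the span of
the vectors $(\Ind(k\le l<k+d))_k$ with $w_l>0$. So there are numbers
$\xi_0,\dots,\xi_{L-1}$, with $\xi_l=0$ whenever $w_l=0$, such that
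$\xi_k+\dots+\xi_{k+d-1}=1$ for all $0\le k\le L-d$. Subtracting consecutive
equations shows that $\xi$ has period $d$. By (iii) it vanishes identically, a
contradiction. Hence~\eqref{eq:null} has a solution.
\end{proof}

\section{Proofs for the efficiency results}

\subsection{Proof of Corollary~\ref{cor:eps}}
\begin{proof}
If overlap $c$ guarantees identification, use Theorem~\ref{thm:upper}, or the
weight $\Ind(R\supseteq u)$ when $c=1$. In every case the weight
$\Ind(R=[p])/\pi_{[p]}(Z)$ gives the upper bound $1/\eps$.

For the lower bound, take the mechanism of Theorem~\ref{thm:lower}(a) or (c),
with its measure $g$. Observe everything with probability $\eps$, and otherwise
run that mechanism. This preserves the overlap, and it preserves sequentiality.
Let $P$ be uniform, $\psi=Y$ and $f=Yg(X)$. By Appendix~\ref{app:crit},
$\Aop_rf=0$ wherever the original $\pi_r$ is positive. Hence
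$\langle f,\Mop f\rangle=\eps\|f\|^2$ for the new mechanism, while
$\langle\psi,f\rangle\ne0$ does not depend on $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}
\begin{proof}
Put
\[
\beta=\min\Big\{\frac1c,\ \frac2{1+c-\eps}\Big\},\qquad
\varphi(x)=2\beta-\beta^2x+\frac{(1-\beta x)^2}{\eps}.
\]
Since $1-\beta c=(1-c-\eps)_+/(1+c-\eps)$, we have
\[
\varphi(c)=\frac1c+\Big(\frac1\eps-\frac1c\Big)(1-\beta c)^2=B(c,\eps).
\]
Also
\[
\varphi(1)-\varphi(c)=\frac{\beta(1-c)}{\eps}\{\beta(1+c-\eps)-2\}\le0,
\]
with equality if $\beta<1/c$.

\emph{Step 1: the upper bound.}
The tail propensity can be computed on complete records, so
\[
W=\beta\,\Ind(R\supseteq u)+\Ind(R=[p])\,\frac{1-\beta\Lambda_u(Z)}{\pi_{[p]}(Z)}
\]
is a weight. Expanding the square gives
\[
\Exp[W^2\mid Z]=\beta^2\Lambda_u+2\beta(1-\beta\Lambda_u)
+\frac{(1-\beta\Lambda_u)^2}{\pi_{[p]}}\le\varphi(\Lambda_u).
\]
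The function $\varphi$ is convex and $\Lambda_u\in[c,1]$, so the right side is
at most $B(c,\eps)$. Now apply~\eqref{eq:cs}.

\emph{Step 2: the mechanism and the law.}
For $c=1$, observing everything attains $B=1$. Let $c<1$. The function $B$ is
continuous, and overlap $c'\ge c$ implies overlap $c$. We may therefore assume
that $(1-c)/(1-\eps)=k/n$ with $1\le k\le n$ and $n\ge2$. Observe everything
with probability $\eps$, and otherwise run the screening design. This mechanism
is sequential, has overlap $c$, and has $\pi_{[p]}\ge\eps$.

Put $A_0=c-\eps$, $A_1=1-\eps$ and $\eta_b=(1-\beta A_b)/\eps$ for $b=0,1$. Then
$\eta_0-\beta=(1-\beta c)/\eps\ge0$ and $\eta_1-\beta=(1-\beta)/\eps<0$. Since
$A_1>0$, there is a probability vector $(w_0,w_1)$ with
\begin{equation}\label{eq:balance}
\sum_bw_bA_b\eta_b=\beta\sum_bw_bA_b ,
\end{equation}
and $w_1=0$ if $\beta=1/c$. With probability $w_1$, let $X=(1,\dots,1)$ and
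$\eta(X)=\eta_1$. With probability $w_0$, let $X$ be uniform on the vectors with
$k$ zeros and $\eta(X)=\eta_0$. Let $Y$ be an independent random sign. Take
$\psi=Y$ and $f=Y\eta(X)$.

\emph{Step 3: the information.}
On the support of this law, $\pi_{[p]}=\eps$. Records without $Y$ have
$\Aop_Rf=0$. The remaining records show $Y$ and a single $X_i=1$. They have
total probability $\sum_bw_bA_b$, and on them $\Aop_Rf=\beta Y$
by~\eqref{eq:balance}. Therefore
\[
\langle f,\Mop f\rangle=\sum_bw_b(\eps\eta_b^2+\beta^2A_b)
=w_0\varphi(c)+w_1\varphi(1)=B(c,\eps).
\]
Using $\eps\eta_b+\beta A_b=1$ and~\eqref{eq:balance} again,
\[
\langle\psi,f\rangle=\sum_bw_b\eta_b(\eps\eta_b+\beta A_b)
=\sum_bw_b(\eps\eta_b^2+\beta^2A_b)=B(c,\eps).
\]
Hence $V(\psi)\ge B(c,\eps)$, and $\|\psi\|=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mnar}}
\begin{proof}
Discarding the tests from a record of kind (i) gives a record of kind (ii), with
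$e(y)=\Exp[\Lambda_u\mid Y=y]\in[c,1]$. So the minimax risk in (i) is at most
that in (ii).

Conversely, fix a law of $Y$ and a function $e$. Given $Y=y$, let
$X=(1,\dots,1)$ with probability $\{e(y)-c\}/(1-c)$. Otherwise let $X$ be
uniform on the vectors with $k$ zeros. Under the screening design, given $Y=y$,
the record consists of $Y$ and $X_i=1$ with probability
\[
\frac1n\bigg\{\frac{e(y)-c}{1-c}+\frac{1-e(y)}{1-c}\,c\bigg\}=\frac{e(y)}n
\qquad(1\le i\le n).
\]
No complete record occurs. When $Y$ is missing, the observed $X$ is uniform on
the vectors with $k$ zeros.

Such a record can be simulated from one of kind (ii), without knowing $e$ or the
law of $Y$. If $Y$ is revealed, attach $X_i=1$ for a uniform index $i$.
Otherwise, report a uniform vector with $k$ zeros. Every estimator for (i) thus
gives an estimator for (ii) whose worst-case risk is no larger.
\end{proof}

\end{document}
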